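# Gaussian Mixtures with Unknown Variances at the Parametric Rate: Polynomial-Time Learning for Diagonal and Factor Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of $k$ axis-aligned Gaussians in $\mathbb R^d$ can be learned to total variation error $\varepsilon$ from $\tilde O(kd/\varepsilon^2)$ samples, but the estimators known to do so take time exponential in $d$. We give a proper learner that uses $d\varepsilon^{-2}(k\log(d/\varepsilon))^{O(1)}$ samples and runs in polynomial time for every fixed $k$. It makes no assumption on the weights, means or variances. We obtain the same rate for mixtures of factor analyzers with entrywise bounded parameters, whose components are not product distributions. The main step shows that, in a suitable basis, an information matrix of the linearized mixture has only polylogarithmically many small singular values. In Hellinger distance our learner uses $\tilde O_k(d/\varepsilon^4)$ samples, and we prove a matching lower bound against low-degree polynomials.

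## 1 Introduction

Gaussian mixtures in high dimension are usually fitted with diagonal or diagonal-plus-low-rank covariances. With a fixed number of components and factors, these models have $O(d)$ parameters, so $n$ samples determine the density to error about $\sqrt{d/n}$. Polynomial-time algorithms reach this rate when all components have identity covariance. With unknown variances, the known efficient algorithms need polynomially more data.

**Our goal.** We ask whether the rate $\sqrt{d/n}$ is attainable in polynomial time when each component has its own unknown covariance and the components may overlap arbitrarily.

**Main result.** It is, up to logarithmic factors. Theorem 1 covers every mixture of a fixed number of axis-aligned Gaussians. Theorem 2 covers bounded mixtures of factor analyzers.

**Key advances.** The proof has three new parts.

1. A single spectral computation on rank-based features locates all components coarsely, at every scale.
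2. The tangent space of the mixture has dimension of order $d$, but only polylogarithmically many of its directions are weak.
3. Explicit tests control the $L^1$ norm on that space and tolerate components too light to be learned. One least-squares step then finishes the job.

**Implications.** For fixed $k$, computational efficiency costs no power of $d$ or $1/\varepsilon$ in total variation. In Hellinger distance, Proposition 3 gives evidence that it costs a factor $1/\varepsilon^2$.

## 2 Related Work

**Sample Complexity.** Ashtiani et al. [2] proved that $\tilde\Theta(kd/\varepsilon^2)$ samples are necessary and sufficient for axis-aligned mixtures. Their estimator searches a family of size exponential in $d$.

**Efficient Algorithms.** Feldman, Servedio and O'Donnell [10] learn axis-aligned mixtures without separation. Their bounds are polynomials whose degree grows with $k$, and they depend on the ranges of the means and variances. Algorithms for general covariances [16] also apply to factor analyzers [11], again with exponents that grow with $k$.

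For spherical mixtures, Acharya et al. [1] use $O(dk^9\log^2d/\varepsilon^4)$ samples. For identity covariance and means in a fixed ball, Doss et al. [8] asked for a polynomial-time estimator with Hellinger rate $\sqrt{d/n}$. He and Cheng [12] gave one. Do and Dao [7] study that model with running time polynomial in $k$ as well.

**Techniques.** Correcting a coarse estimate by one linear step is Le Cam's idea. The closest precedent for our use of it is [12], which recovers the moment terms containing exactly one direction missed by a coarse subspace. We also use the following tools:

- guessing the parameters of a few coordinates [10];
- building candidate Gaussians from sample points [1, 2];
- the dyadic representation of prefix sums [9];
- a thresholded variant of heteroskedastic PCA [19];
- barycentric spanners [3], applied to discrete mixtures in [4];
- the truncation argument behind the level-$k$ inequalities [17].

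**Positioning.** To our knowledge, no earlier polynomial-time algorithm attains $\tilde O_k(d/\varepsilon^2)$ for either of our models. On its own model, [12] remains sharper, since it loses no logarithms and controls Hellinger distance.

## 3 Preliminaries

**Setup and Notation.** The target is $P=\sum_{j=1}^kw_jp_j$, with all $w_j>0$. A sample is
$$X=A_J\bar\omega+\sigma_J\circ\xi,\qquad \bar\omega=(1,\omega).$$
Here $J\sim w$, $\omega\sim N(0,I_r)$ and $\xi\sim N(0,I_d)$ are independent, and $\circ$ is the entrywise product. The first column of $A_j\in\mathbb R^{d\times(r+1)}$ is the mean, and the others are the factor loadings. We write $A_{ji}$ for its $i$th row.

We identify distributions with their densities. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The projector onto $V^\perp$ is $\Pi_V^\perp$, and $\mathrm{Kol}$ is the sup distance between distribution functions.

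We count real arithmetic operations. Elementary functions, the normal distribution function $\Phi$, Gaussian sampling and eigendecomposition are available at polynomial cost.

**Assumptions.** Each theorem uses one of the following.

- **(A1) Diagonal model.** Here $r=0$, and the means and positive variances are arbitrary. We set $K=1$.
- **(A2) Bounded factor model.** For a known $K\ge1$, we have $|A_{ji}|\le K$ and $1/K\le\sigma_{ji}\le K$ for all $i,j$. *Interpretation:* the bounds are per coordinate, so means and loadings may have norm of order $\sqrt d$.

Put
$$\eta=\sqrt{d/n},\qquad \lambda=k(r+1)K\log n,\qquad s=k\tbinom{r+2}{2}.$$
We write $a\lesssim b$ when $a\le\lambda^{O(1)}b$ with an absolute exponent. The letters $c,C$ denote absolute constants.

**Frequently Used Facts.**

- **(C1) Hypercontractivity** [17]. A polynomial $G$ of degree at most four in a Gaussian vector satisfies $\|G\|_t\le t^2\|G\|_2$ for $t\ge2$.

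- **(C2) Kolmogorov distance controls parameters.** There is $c_0>0$ such that, if $\delta=\mathrm{Kol}(N(\mu,\sigma^2),N(\mu',\sigma'^2))\le c_0$, then
$$|\mu'-\mu|/\sigma+|\sigma'/\sigma-1|\le C\delta\le1/2.$$
To see this, apply $\Phi^{-1}$ to the distribution functions at $\mu$ and $\mu+\sigma$.

- **(C3) Bhattacharyya distance.** The quantity $\beta(p,q)=-\log\int\sqrt{pq}$ is additive over products and cannot increase under a map. It satisfies $\mathrm{TV}^2\le2\beta$ and $p\{q\ge p\}\le e^{-\beta}$. For Gaussians with covariances $\Sigma,\Sigma'$, it is at least $\frac12\sum_x\log\frac{x^{1/2}+x^{-1/2}}2$, summed over the eigenvalues $x$ of $\Sigma^{-1}\Sigma'$.

- **(C4) Selection** [5, Chapter 6]. Suppose we are given $n$ samples and $N$ densities that we can evaluate and sample. With probability $1-\delta$, the minimum-distance estimate returns one whose total variation error is at most three times the best, plus $C\sqrt{\log(N/\delta)/n}$. It runs in time polynomial in $N$ and $n$ when the candidates' probabilities are simulated.

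## 4 Main Theoretical Results

Complete proofs are in the appendix.

### 4.1 Axis-Aligned Mixtures (Theorem 1)

**Theorem 1.** *There is an algorithm that, given $k$ and $n\ge3$ samples from any $P$ satisfying (A1), runs in time $(nd)^{O(k^2)}$ and outputs a mixture $\hat P$ of at most $k$ axis-aligned Gaussians. With probability at least $0.9$,*
$$\mathrm{TV}(\hat P,P)\le C(k\log n)^C\sqrt{d/n}.$$

**Intuition.** A spectral method resolves eigenvalues down to $\eta$. It therefore locates component $j$ to a distance $\rho_j$ with $w_j\rho_j^2\lesssim\eta$. The resulting density error can be $\sqrt\eta$. Its nonlinear part, however, is only $\sum_jw_j\rho_j^2\lesssim\eta$, so what remains is a linear estimation problem.

**Proof sketch.** We list coarse estimates, which we call anchors, and linearize around them. The linear problem can be singular, and the light components contaminate it. Proposition A.5 shows that moments of degree at most two, multiplied by bounded weights, control all but a few directions. Bounded tests control the others. We fit these statistics by least squares and select among the candidates with (C4).

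**Remarks.** Error $\varepsilon$ requires $n=d\varepsilon^{-2}(k\log(d/\varepsilon))^{O(1)}$. This is optimal in $d$ and $\varepsilon$ up to logarithms [1, 2]. Repetition and (C4) raise the confidence to $1-\delta$ at a cost of a factor $O(\log(1/\delta))$ in samples.

### 4.2 Mixtures of Factor Analyzers (Theorem 2)

**Theorem 2.** *There is an algorithm that, given $k,r,K$ and $n\ge3$ samples from any $P$ satisfying (A2), runs in time $(nd)^{O(k^2(r+1)^4)}$ and outputs a mixture $\hat P$ of at most $k$ factor analyzers with $r$ factors. With probability at least $0.9$,*
$$\mathrm{TV}(\hat P,P)\le C\big(k(r+1)K\log n\big)^C\sqrt{d/n}.$$

**Intuition.** The coordinates are independent given the label and the factors. Moreover, the conditional means of $(X_i,X_i^2)_{i\le d}$ span at most $s$ dimensions. These are the structural properties that the coarse step needs.

**Remarks.** No identifiability or eigengap condition is imposed. The rate $\sqrt{d/n}$ is necessary already for a single Gaussian. The sign of the low-rank term matters: when a rank-one term is subtracted from the identity, statistical query algorithms have complexity $d^{\Omega(k)}$ [6].

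### 4.3 Hellinger Distance (Proposition 3)

Let $\mathrm{Hel}^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2$. Since $\mathrm{Hel}^2\le\mathrm{TV}$, Theorem 1 gives Hellinger error $\varepsilon$ from $\tilde O_k(d/\varepsilon^4)$ samples.

**Proposition 3.** *Let $0<\varepsilon\le1/20$ and $P_0=N(0,I_d)$. There is a finite family $(P_u)$ of two-component mixtures with identity covariance, each with $\mathrm{Hel}(P_u,P_0)\ge3\varepsilon$, for which the following holds. If $n\le cd/(\varepsilon^4\log^2(1/\varepsilon))$, then every polynomial $G$ of $n$ samples with degree at most $cd/\log^2(1/\varepsilon)$ satisfies*
$$|\mathbb E_u\mathbb E_{P_u}G-\mathbb E_{P_0}G|\le\tfrac1{10}\sqrt{\mathrm{Var}_{P_0}G},$$
*where $u$ is uniform.*

**Remarks.** A learner with Hellinger error $\varepsilon$ would distinguish $P_u$ from $P_0$. The proposition concerns polynomials only. Its extension to all efficient algorithms is the low-degree heuristic [14], which we do not prove.

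## 5 Discussion

**Synthesis.** The scale $\sqrt{d/n}$ is both the resolution of the spectral step and the accuracy of the linear step. A component of smaller weight costs only its weight in total variation. In Hellinger distance it can cost the square root of its weight.

**Scope and limitations.** The running time is polynomial only for fixed $k$ and $r$. We have not optimized the powers of $k$ and $\log n$.

**Outlook.** It remains open to remove the dependence on $K$ from Theorem 2, and to find the best power of $k$ that an efficient algorithm can achieve.

## 6 Conclusion

For any fixed number of components, axis-aligned Gaussian mixtures can be learned properly in polynomial time from a nearly optimal number of samples. The same holds for bounded mixtures of factor analyzers with a fixed number of factors.

# Appendix

## Proof Roadmap and Dependencies

| Result | Uses | Conclusion |
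|---|---|---|
| Lemma A.1 | Conditional independence | A subspace close to all feature means |
| Lemma A.2 | A.1 | Anchors |
| Lemma A.3 | Gaussian calculus | Quadratic linearization error |
| Lemma A.4 | Simulation | A bounded dual basis |
| Proposition A.5 | A.4, (C1) | Tests that control the $L^1$ norm |
| Lemma A.6 | A.2, (C2), (C3) | Both models fit A.5 |
| Theorems 1 and 2 | All of the above, (C4) | The learner |

**Constants.** We use four independent batches of $n$ samples, which affects only constants. We assume that $n$ exceeds a large constant and that $\lambda^{C_*}\eta\le1$ for a large constant $C_*$. Otherwise the theorems are trivial. Thus $d\le n$, and every quantity that is $\lesssim1$ is at most $\sqrt n$. The exponents hidden in $\lesssim$ and $n^{O(1)}$ do not depend on $C_*$.

**Simulation.** Every integral that we simulate has the form $\int F$, where $\int F^2/\nu\le n^{O(1)}$ for a known Gaussian mixture $\nu$. Importance sampling with a median of means evaluates it to any inverse-polynomial accuracy, in polynomial time, with failure probability $e^{-n}$. This uses no data. We ignore these negligible failures and stop any branch that exceeds its time bound.

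## Lemma A.1: A Subspace for the Feature Means

### (a) Statement

Let $H(\omega)$ list the orthonormal Hermite polynomials of degree at most two in $\omega$, beginning with $\bar\omega$. Let $Z=(Z_1,\dots,Z_d)$, where $Z_i=\psi_i(X_i)\in\mathbb R^m$ and $m\le n^2$. Assume that
$$\mathbb E[Z\mid J=j,\omega]=B_jH(\omega),\qquad (\mathbb E_{p_j}|Z_i|^t)^{1/t}\lesssim t\quad(t\ge1).$$
Put $D_i=\mathbb E\,\mathrm{Cov}(Z_i\mid J,\omega)$. For each $i$, suppose we have a list of at most $N$ symmetric matrices, one of which is within $\eta$ of $D_i$ in operator norm.

*From $n$ samples, in time $(nN)^{O(s)}$, we can list subspaces of dimension at most $s$. With probability $1-O(1/\lambda)$, one of them satisfies*
$$\sum_jw_j\|\Pi_V^\perp B_j\|_F^2\lesssim\eta .$$

### (b) Proof

**Step 1: Low rank plus block diagonal.** Write the matrix of sampled feature vectors as $\mathbf Z=B\mathbf H+\Xi$. Here $B=[B_1\cdots B_k]$, and column $t$ of $\mathbf H$ is $e_{J_t}\otimes H(\omega_t)$.

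Given the labels and factors, all blocks of all columns $\Xi_t$ are centered and independent. Hence $\mathbb E\,\Xi_t\Xi_t^\top=D:=\mathrm{diag}(D_i)$. The moment assumption gives $\|D\|\lesssim1$ and $\mathbb E\max_t|\Xi_t|^2\lesssim d$. Rudelson's inequality [18] for i.i.d. vectors gives
$$\mathbb E\|\Xi\Xi^\top/n-D\|\le C\big(\sqrt{u\|D\|}+u\big)\lesssim\eta,\qquad u=\frac{\log(2dm)}n\,\mathbb E\max_t|\Xi_t|^2 .$$

Let $Q$ project onto the row space of $\mathbf H$. It depends only on the labels and factors, and its trace is at most $s$. Therefore $\mathbb E\|\Xi Q\|_F^2=\mathbb E\sum_tQ_{tt}|\Xi_t|^2\lesssim d$.

Now $\mathbf Z\mathbf Z^\top=\mathbf ZQ\mathbf Z^\top+\Xi(I-Q)\Xi^\top$. By Markov's inequality, with probability $1-O(1/\lambda)$ we have $\|\Xi Q\|_F^2\lesssim d$ and
$$\mathbf Z\mathbf Z^\top/n=L+D+E,\qquad L=\mathbf ZQ\mathbf Z^\top/n,\qquad\|E\|\le\zeta ,$$
for a known $\zeta$ with $\eta\le\zeta\lesssim\eta$. The matrix $L$ is positive semidefinite and has rank at most $s$.

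**Step 2: Guess the exceptional blocks.** Let $\Pi$ project onto the range of $L$, and let $\iota_i$ be the inclusion of block $i$. Call $i$ exceptional if $\|\Pi\iota_i\|>1/24$. Since $\sum_i\|\Pi\iota_i\|_F^2\le s$, at most $576s$ blocks are exceptional.

Enumerate this set, together with a list element for each of its members. Consider the correct guess. Let $D^0$ be block diagonal, with the guessed blocks in the exceptional positions and zero elsewhere.

**Step 3: Impute the other blocks.** Put $\delta_t=2^{-t}n+4\zeta$ and
$$M_t=\mathbf Z\mathbf Z^\top/n-D^t=L+\Delta_t,\qquad \Delta_t=D-D^t+E.$$
Let $\Pi_t$ be the spectral projector of $M_t$ for eigenvalues above $4\delta_t$, and let $R_t=M_t(I-\Pi_t)$. Obtain $D^{t+1}$ by adding $\iota_i^\top R_t\iota_i$ to each non-exceptional block of $D^t$.

We claim that $\|\Delta_t\|\le\delta_t$. This holds at $t=0$. If it holds at $t$, then $M_t\succeq-\delta_tI$, so $\|R_t\|\le4\delta_t$ and
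$$\|L(I-\Pi_t)\|\le5\delta_t.\tag{1}$$
Since $(I-\Pi)M_t=(I-\Pi)\Delta_t$, we also have $\|(I-\Pi)\Pi_t\|\le1/4$. Thus $\|\Pi_t\iota_i\|\le7/24$ for non-exceptional $i$. From $R_t-\Delta_t=\Pi L(I-\Pi_t)-\Delta_t\Pi_t$ we get
$$\|\iota_i^\top(R_t-\Delta_t)\iota_i\|\le\tfrac5{24}\delta_t+\tfrac7{24}\delta_t=\delta_t/2 .$$
Block $i$ of $D-D^{t+1}$ equals block $i$ of $\Delta_t-E-R_t$. Exceptional blocks have error at most $\zeta$. Hence $\|\Delta_{t+1}\|\le\delta_t/2+2\zeta=\delta_{t+1}$, which proves the claim.

Stop at $t=\lceil2\log_2n\rceil$, when $\delta_t\le5\zeta$, and let $V$ be the range of $\Pi_t$. Weyl's inequality gives $\dim V\le s$. Guesses that produce a larger subspace are discarded.

**Step 4: Pass to the population.** By (1), $\|\Pi_V^\perp\mathbf ZQ\|_F^2/n\le25s\zeta$. Since $\mathbf ZQ=B\mathbf H+\Xi Q$, it follows that $\|\Pi_V^\perp B\mathbf H\|_F^2/n\lesssim\eta$.

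The matrix $\mathbf H\mathbf H^\top/n$ is block diagonal, with blocks $G_j$ satisfying $\mathbb E\|G_j-w_jI\|_F^2\lesssim w_j/n$. With probability $1-1/\lambda$, therefore, $G_j\succeq\frac12w_jI$ for every $j$ with $w_j\ge\lambda^C/n$. This proves the bound for those $j$. For the others, $w_j\|B_j\|_F^2\lesssim w_jd\lesssim\eta^2$. ∎

## Lemma A.2: Anchors

### (a) Statement

Under (A1), define $\rho(p,q)^2=\sum_i\mathrm{Kol}(p_i,q_i)^2$, summing over the marginals. Under (A2), define $\rho(p,q)^2=\|A-A'\|_F^2+|\sigma-\sigma'|^2$, in terms of the given parameters of $p$ and $q$.

*From two batches, in time $n^{O(s^2)}$, we can list $k$-tuples of Gaussians that satisfy the same assumption as the $p_j$. With probability $1-O(1/\lambda)$, one tuple $(q_1,\dots,q_k)$ has*
$$\sum_jw_j\rho_j^2\lesssim\eta,\qquad\rho_j:=\rho(p_j,q_j).\tag{2}$$

### (b) Proof

In both models we apply Lemma A.1 to the second batch. For each listed $V$, we enumerate the $s$ columns of $B$ over a grid of mesh $n^{-2}$ in the radius-$n$ ball of $V$. One of these $n^{O(s^2)}$ choices satisfies
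$$\sum_jw_j\|\hat B_j-B_j\|_F^2\lesssim\eta.\tag{3}$$
It remains to choose the features and lists, and to decode $\hat B_j$.

**Step 1: The factor model.** Take $\psi_i(x)=(x,x^2)$. The hypotheses on conditional means and moments hold. Each $D_i$ is a $2\times2$ matrix with entries $\lesssim1$, so a grid gives lists with $N=n^{O(1)}$.

Block $i$ of $B_j$ contains $A_{ji}$ and $|A_{ji}|^2+\sigma_{ji}^2$ among its entries. Read off the estimate of $A_{ji}$ and project it onto the radius-$K$ ball. Then solve for $\sigma_{ji}^2$ and clip it to $[K^{-2},K^2]$. This decoding is exact at $B_j$ and has Lipschitz constant $\lesssim1$. So (3) implies (2).

**Step 2: Candidates for the diagonal model.** Use the $i$th coordinates of the first batch as thresholds. They cut the line into $n+1$ bins.

With probability $1-O(n^{-2})$, every bin of every coordinate has $P$-mass at most $4\log n/n$. Its $p_j$-mass is then at most
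$$\gamma_j=\min\{1,\,4\log n/(nw_j)\}.$$

Let $\mathcal G_i$ consist of the Gaussians $N(t,(t'-t)^2)$ for thresholds $t<t'$. Some member is within $C\gamma_j$ of $p_{ji}=N(\mu,\sigma^2)$ in total variation. For small $\gamma_j$, this holds because there are thresholds within $C\gamma_j\sigma$ of both $\mu$ and $\mu+\sigma$. For larger $\gamma_j$ it is trivial.

**Step 3: Dyadic features.** Pad the number of bins to a power of two, and consider the dyadic intervals of bins. They form $\ell=O(\log n)$ levels. Let $\psi_i(x)$ be the vector of indicators that $x$ lies in each interval, divided by $\sqrt\ell$. Then $|\psi_i|=1$.

Every initial segment of bins is a disjoint union of at most $\ell$ dyadic intervals. By Cauchy–Schwarz and monotonicity of distribution functions, every distribution $q$ on the line satisfies
$$\mathrm{Kol}(p_{ji},q)\le\gamma_j+\ell\,|\mathbb E_{p_{ji}}\psi_i-\mathbb E_q\psi_i|.\tag{4}$$

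For the lists, take all matrices $\sum_jv_j\mathrm{Cov}_{g_j}(\psi_i)$ with $g_j\in\mathcal G_i$ and $v_j\in\{0,1/n,\dots,1\}$. There are $N=n^{O(k)}$ of them. One is within $k/n+C\sum_jw_j\gamma_j\le\eta$ of $D_i$.

**Step 4: Decoding.** Here $B_j$ is a vector with blocks $B_{ji}=\mathbb E_{p_{ji}}\psi_i$. Choose $q_{ji}\in\mathcal G_i$ with feature mean closest to $\hat B_{ji}$. By Step 2,
$$|\mathbb E_{q_{ji}}\psi_i-B_{ji}|\le2|\hat B_{ji}-B_{ji}|+C\gamma_j .$$
With (4), this gives $\rho_j^2\lesssim|\hat B_j-B_j|^2+d\gamma_j^2$. Finally, $w_jd\gamma_j^2\le w_jd\gamma_j\lesssim\eta^2$. So (3) implies (2). ∎

### (c) Remark

The bound (2) includes the lightest components, for which $\rho_j$ may be large. We will use it to cancel their effect on the moments.

## Lemma A.3: Linearization

### (a) Statement

Let $q$ have parameters $(A,\sigma)$. For $\theta=(a_i,t_i)_{i\le d}$, with row vectors $a_i\in\mathbb R^{r+1}$, let $q^\theta$ have rows $A_i+\sigma_ia_i$ and scales $\sigma_i(1+t_i)$. Define the score $S_q$ by
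$$\langle\theta,S_q(x)\rangle=\mathbb E_q\Big[\sum_i\big((a_i\bar\omega)\xi_i+t_i(\xi_i^2-1)\big)\,\Big|\,X=x\Big].\tag{5}$$

*If $|\theta|\le1/\lambda$, then*
$$\|q^\theta/q-1-\langle\theta,S_q\rangle\|_{L^2(q)}\le\lambda|\theta|^2,\qquad\|q^\theta/q\|_{L^2(q)}\le2.$$

### (b) Proof

**Step 1: One coordinate.** Let $1+u$ be the density ratio of $N(a,(1+t)^2)$ to $N(0,1)$, where $|t|\le1/10$. Put $v=a^2+t^2$. Direct integration gives
$$1+\|u\|_2^2=\frac{\exp\big(a^2/(2-(1+t)^2)\big)}{\sqrt{1-((1+t)^2-1)^2}}\le e^{Cv}.$$
Moreover $\|u-a\xi-t(\xi^2-1)\|_2\le Cve^{Cv}$. For $v\le1$ this is Taylor's theorem in $L^2$. For $v>1$ it follows from the triangle inequality.

**Step 2: Products.** Given $\omega$, the density ratio is $\prod_i(1+u_i)$, with independent centered $u_i$. The corresponding $v_i$ sum to $v\le|\theta|^2|\bar\omega|^2$. By orthogonality,
$$\Big\|\prod_i(1+u_i)-1-\sum_iu_i\Big\|_2^2\le\Big(\sum_i\|u_i\|_2^2\Big)^2\prod_i(1+\|u_i\|_2^2)\le Cv^2e^{Cv}.$$
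The remainders from Step 1 are also orthogonal, so their sum obeys the same bound.

**Step 3: Remove the factors.** Averaging over $\omega$ bounds the squared remainder by
$$C|\theta|^4\,\mathbb E\big[|\bar\omega|^4e^{C|\bar\omega|^2/\lambda^2}\big]\le\lambda^2|\theta|^4.$$
Conditional expectation given $X$ contracts $L^2$, which proves the first claim. The second follows because $\|\langle\theta,S_q\rangle\|_2\le\sqrt2|\theta|$. ∎

## Lemma A.4: A Bounded Dual Basis

### (a) Statement

Let $f_1,\dots,f_m$ be evaluable signed densities, with $m\lesssim1$ and $\int f_a^2/\nu\le n^{O(1)}$. Let $\tau=n^{-\alpha}$ for a constant $\alpha\ge1$.

*In polynomial time we can find at most $m$ pairs $(g_b,\phi_b)$, where each $\phi_b$ is a combination of the $f_a$ with coefficients at most $2/\tau$ in absolute value, such that*
$$|g_b|\le1,\qquad\|\phi_b\|_1\le3,\qquad\Big|\int g_b\phi_{b'}-\mathbf 1_{b=b'}\Big|\le\tau .$$
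*Each $f_a$ can be written as $\sum_bT_{ba}\phi_b+r_a$, where $|T_{ba}|\le\|f_a\|_1+1$ and $\|r_a\|_1\le3m\tau$. The remainder $r_a$ is a combination of the $f$'s with coefficients at most $2m$ in absolute value. Consequently, every $F=\sum_ax_af_a$ satisfies*
$$\|F\|_1\le6m\max_b\Big|\int g_bF\Big|+21m^2\tau\|x\|_1.\tag{6}$$

### (b) Proof

**Step 1: Exchange rows.** We follow [3]. Start from the $m\times m$ matrix $T=\tau I$, and call its rows virtual. Let $x^b$ be column $b$ of $T^{-1}$, and put $\phi_b=\sum_ax^b_af_a$. Repeat the following.

- If some $|x^b_a|>2/\tau$, replace row $b$ by the virtual row $\tau e_a^\top$.
- Otherwise, for each $b$, estimate $\big(\int\mathrm{sign}(\phi_b)f_a\big)_a$ by a vector $v$ with entrywise error at most $\tau^2/(2m)$. If some $b$ has $\langle v,x^b\rangle>2$, replace that row by $v^\top$, call it real, and record $g_b=\mathrm{sign}(\phi_b)$.

Each exchange at least doubles $|\det T|$. The determinant starts at $\tau^m$ and is at most $n^{O(m)}$. So the process stops after $O(m\log n)$ exchanges.

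**Step 2: Read off the bounds.** At termination $\|x^b\|_1\le2m/\tau$. Hence $\|\phi_b\|_1\le2+\tau$ for every $b$, and the real rows satisfy the stated near-biorthogonality.

Output the pairs of the real rows. In the identity $f_a=\sum_bT_{ba}\phi_b$, let $r_a$ be the contribution of the virtual rows. These have $|T_{ba}|\le\tau$, which gives both bounds on $r_a$.

**Step 3: Deduce (6).** Write $F=\sum_b\gamma_b\phi_b+F'$, summing over real rows, with $\|F'\|_1\le3m\tau\|x\|_1$. Test against each $g_b$. Since $m\tau\le1/2$, this gives $\|\gamma\|_\infty\le2\max_b|\int g_bF|+2\|F'\|_1$. Substitute into $\|F\|_1\le3m\|\gamma\|_\infty+\|F'\|_1$. ∎

## Proposition A.5: Few Weak Directions

### (a) Statement

Let $(q_j)_{j\in\mathcal C}$ be at most $k$ known Gaussians, with average $\nu$. Let $y(x)$ be a known affine map into $\mathbb R^{d'}$, where $d'\le d$. Assume:

**(F1)** Under each $q_j$, the mean $a$ and covariance $\Sigma$ of $y$ satisfy $|a|+\|\Sigma-I\|_F\lesssim1$.

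Put
$$h=h(y)=\Big(1,\ \big(y_i,\ (y_i^2-1)/\sqrt2\big)_{i\le d'}\Big).$$
Let $f_1,\dots,f_m$ be known functions, with $m\lesssim1$. Suppose each is some $q_j$ times a polynomial of degree at most two whose $L^2(q_j)$ norm is $n^{O(1)}$. Let $V$ be a known subspace of $\mathbb R^{2d'+1}$ of dimension at most $k$.

*In polynomial time we can find $\lesssim1$ functions $g_b,g'_b$, bounded by one, with the following property. Define*
$$\mathcal T(F)=\Big(\big(\Pi_V^\perp\textstyle\int g_bhF\big)_b,\ \big(\int g'_bF\big)_b\Big).$$
*Then every $F=\sum_af_a\langle u_a,h\rangle$ with $|u_a|\le n^{O(1)}$ satisfies*
$$\|F\|_1\lesssim|\mathcal T(F)|+1/n.\tag{7}$$
*Moreover, $|\mathcal T(q_jG)|\lesssim\|G\|_{L^2(q_j)}$ for every $j\in\mathcal C$ and every function $G$.*

### (b) Proof

**Step 1: Near isotropy.** We show that, for every matrix $U$ and vector $v$,
$$\|\langle U,hh^\top-I\rangle\|_{L^2(q_j)}\lesssim\|U\|_F,\qquad\|\langle v,h\rangle\|_{L^2(q_j)}\lesssim|v|.\tag{8}$$

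First let $y^0$ be standard Gaussian and $h^0=h(y^0)$. The nonconstant blocks of $h^0$ are independent, centered and orthonormal, with bounded fourth moments. Split $\langle U,h^0h^{0\top}-I\rangle$ into linear terms, within-block terms and between-block terms. The terms in each group are orthogonal, so its $L^2$ norm is at most $C\|U\|_F$.

In general, write $y=y^0+e$ with $e=a+(\Sigma^{1/2}-I)y^0$. By (F1), every fixed moment of $|e|$ is $\lesssim1$. We have the deterministic bound
$$|h(y^0+e)-h(y^0)|\le|e|\,(1+2\|y^0\|_\infty+|e|).\tag{9}$$
Hence $\delta=h-h^0$ has $\mathbb E|\delta|^4\lesssim1$.

The quadratic form changes by $\delta^\top(U+U^\top)h^0+\delta^\top U\delta$. By (C1), the $L^4$ norm of $|(U+U^\top)h^0|$ is at most $C\|U\|_F$. This proves the first bound in (8).

The second bound is the case where $U$ has $v$ as its first column and is zero elsewhere. It also gives the last claim of the proposition, by Cauchy–Schwarz.

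**Step 2: Tilting costs only logarithms.** Fix a constant $\alpha\ge1$. Suppose that $\int F^2/\nu\le n^\alpha$, and that $G$ is a polynomial of degree at most four with $\|G\|_{L^2(q_j)}\le1$ for all $j$. Then
$$\int|FG|\le C\alpha^2\log^2n\,\big(\|F\|_1+n^{-\alpha}\big).\tag{10}$$

Indeed, take $t=2\alpha\log n$ and $b=e^2t^2$. By (C1), $\mathbb E_\nu G^2\mathbf 1_{|G|>b}\le b^2e^{-2t}$. Splitting at $|G|=b$ and using Cauchy–Schwarz gives $\int|FG|\le b\|F\|_1+n^{\alpha/2}be^{-t}$.

**Step 3: The information matrix is close to the identity.** Apply Lemma A.4 to the $f_a$, with $\tau$ a sufficiently small inverse power of $n$. This gives pairs $(g_b,\phi_b)$. For $c=(c_b)_b$, put $F_c=\sum_b\phi_b\langle c_b,h\rangle$. By (8) and (10),
$$\|F_c\|_1\lesssim|c|.\tag{11}$$

Let $M$ have blocks $M_{bb'}=\int g_b\phi_{b'}hh^\top$, so that $(\int g_bhF_c)_b=Mc$. Then
$$M_{bb'}-\mathbf 1_{b=b'}I=\int g_b\phi_{b'}(hh^\top-I)+\Big(\int g_b\phi_{b'}-\mathbf 1_{b=b'}\Big)I .$$
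Pair the first term with any $U$ of unit Frobenius norm. By (8) and (10), the result is $\lesssim1$. The second term has Frobenius norm at most $\tau\sqrt{2d+1}\le1$. Therefore
$$\|M-I\|_F\lesssim1.$$

**Step 4: Isolate the weak directions.** Let $\Pi$ apply $\Pi_V^\perp$ to each block. Its kernel has dimension at most $mk$. Compute $\hat M$ with $\|\hat M-M\|_F\le\tau$. Then $\|\Pi\hat M-I\|_F\lesssim1$.

Let $\mathcal W$ be spanned by the right singular vectors of $\Pi\hat M$ with singular value below $1/2$. Each such vector $v$ has $|(\Pi\hat M-I)v|\ge1/2$. So
$$\dim\mathcal W\le4\|\Pi\hat M-I\|_F^2\lesssim1.$$
Apply Lemma A.4 to the densities $F_v$, with $v$ ranging over an orthonormal basis of $\mathcal W$. Let $g'_b$ be the resulting tests.

**Step 5: Combine the tests.** Given $F$ as in (7), write
$$F=F_c+F',\qquad c_b=\sum_aT_{ba}u_a,\qquad F'=\sum_ar_a\langle u_a,h\rangle.$$
Both $|c|$ and $\int r_a^2/\nu$ are at most $n^{O(1)}$, with exponents independent of $\tau$. Also $\|r_a\|_1\le3m\tau$. By (8), (C1) and (10), a small enough $\tau$ ensures $\|F'\|_1+|\mathcal T(F')|\le1/n$ and $\tau|c|\le1/n$.

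Split $c=c'+c''$, with $c'\in\mathcal W$ and $c''\perp\mathcal W$. Their images under $\Pi\hat M$ are orthogonal, so
$$|c''|\le2|\Pi\hat Mc|\le2|\mathcal T(F)|+4/n .$$
By (11), $\|F_{c''}\|_1\lesssim|\mathcal T(F)|+1/n$.

Finally, apply (6) to $F_{c'}=F-F_{c''}-F'$. This gives
$$\|F_{c'}\|_1\lesssim|\mathcal T(F)|+\|F_{c''}\|_1+1/n.$$
Adding the three parts proves (7). ∎

### (c) Remark

When components nearly coincide, the $\phi_b$ involve heavy cancellation. Their large coefficients enter (10) only through a logarithm. This is why no separation is needed.

## Lemma A.6: Features for a Cluster

### (a) Statement

Let the anchors satisfy (2), and denote their parameters by $(\hat A_j,\hat\sigma_j)$. Call $j$ and $l$ adjacent if $\beta(q_j,q_l)\le2\log n$. Let $\mathcal C\subseteq[k]$ be connected under this relation.

*From the anchors we can construct $y$ and $f_1,\dots,f_m$ satisfying the hypotheses of Proposition A.5, and a feature map $z$, such that:*

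**(F2)** *For $j\in\mathcal C$ and $|\theta|\le1$, we have $q_j\langle\theta,S_{q_j}\rangle=\sum_af_a\langle u_a,h\rangle$ with $|u_a|\le n^{O(1)}$.*

**(F3)** *We have $\mathbb E_{q_j}|z-h|^2\le1/n$ for $j\in\mathcal C$, and $\mathbb E_P|z|^2\lesssim d$.*

**(F4)** *For every $l\in[k]$ and unit vector $v$, we have $\mathbb E_{p_l}|\langle v,z-\mathbb E_{q_l}z\rangle|\lesssim1+\rho_l^2$.*

### (b) Proof

Fix $o\in\mathcal C$.

**Step 1: Diagonal model, (F1) and (F2).** Here $\rho$ is a metric, and $\rho^2\le2\beta$ by (C3). So $\rho(q_j,q_o)^2\le4k^2\log n$ for $j\in\mathcal C$.

Call coordinate $i$ regular if $\mathrm{Kol}(q_{ji},q_{oi})\le c_0$ for all $j\in\mathcal C$. The number of other coordinates is $\lesssim1$. Let $y$ consist of the regular coordinates, standardized under $q_o$. Then (C2) gives (F1). It also shows that, under each $q_j$ with $j\in\mathcal C$, every $y_i$ has mean in $[-\frac12,\frac12]$ and standard deviation in $[\frac12,\frac32]$.

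Let $\xi_{ji}$ be $x_i$ standardized under $q_j$. For regular $i$, it is an affine function of $y_i$ with bounded coefficients. The corresponding terms of (5) are therefore linear in $h$. So (F2) holds with the functions $q_j$, $q_j\xi_{ji}$ and $q_j(\xi_{ji}^2-1)$, for $j\in\mathcal C$ and non-regular $i$.

**Step 2: Diagonal model, (F3) and (F4).** Obtain $z$ from $h$ by clipping each $y_i$ to $[-\log n,\log n]$. Gaussian tails and the bound $|z|^2\lesssim d$ give (F3).

Under any $p_l$, the blocks of $z$ are independent and bounded by $\log^2n$. Hence $\mathrm{Var}_{p_l}\langle v,z\rangle\lesssim1$. Each entry of $z$ is a function of one coordinate, with variation $\lesssim1$. Integration by parts gives $|\mathbb E_{p_l}z-\mathbb E_{q_l}z|\lesssim\rho_l$. This proves (F4).

**Step 3: Factor model, (F1).** Take adjacent $j$ and $l$, and project onto the orthogonal complement of the columns of $\hat A_j$ and $\hat A_l$. The projected covariances are compressions of $\mathrm{diag}(\hat\sigma_j^2)$ and $\mathrm{diag}(\hat\sigma_l^2)$, with spectra in $[K^{-2},K^2]$. By (C3), their difference has Frobenius norm $\lesssim1$.

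Compression changes that difference by a matrix of rank at most $4(r+1)$ and norm at most $2K^2$. Summing along paths gives $|\hat\sigma_j^2-\hat\sigma_o^2|\lesssim1$ for all $j\in\mathcal C$.

Put $\Gamma=\mathrm{diag}(\hat\sigma_o)^{-1}$. Let $W$ be spanned by the columns of $\Gamma\hat A_l$ for all $l\in[k]$, and set $y=\Pi_W^\perp\Gamma x$. Under any $q_l$, the vector $y$ is centered, with covariance
$$\Sigma_l=\Pi_W^\perp\,\mathrm{diag}(\hat\sigma_l^2/\hat\sigma_o^2)\,\Pi_W^\perp .$$
Since $\dim W\le k(r+1)$, this proves (F1).

**Step 4: Factor model, (F2).** Let $x_W$ be the coordinates of $\Gamma x$ along an orthonormal basis of $W$. Under $q_j$, each $\xi_i=(x_i-\hat A_{ji}\bar\omega)/\hat\sigma_{ji}$ is a multiple of $y_i$ plus an affine function of $(x_W,\omega)$. All coefficients are $\lesssim1$.

The sum in (5) therefore has the form $\sum_GG(x_W,\omega)\langle u_G,h\rangle$. Here $G$ ranges over the $\lesssim1$ monomials of degree at most two, and $|u_G|\le n^{O(1)}$.

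Since $h$ is a function of $x$, (F2) holds with the functions $q_j\,\mathbb E_{q_j}[G\mid x]$. These conditional expectations are explicit polynomials of degree at most two, with $L^2(q_j)$ norm $n^{O(1)}$.

**Step 5: Factor model, (F3) and (F4).** Take $z=h$. Under $q_l$, its covariance is $\mathrm{diag}(0,\Sigma_l,\Sigma_l\circ\Sigma_l)$ after reordering. This matrix has norm $\lesssim1$.

Couple $p_l$ and $q_l$ by using the same $(\omega,\xi)$. The two values of $y$ differ by a Gaussian vector $e$ with $\mathbb E|e|^2\le K^2\rho_l^2$. By (9), the two values of $h$ differ by $\lesssim\rho_l+\rho_l^2$ in $L^2$. This proves (F4).

It also gives $\mathbb E_{p_l}|z|^2\lesssim d+\rho_l^4\lesssim d(1+\rho_l^2)$, because $\rho_l^2\lesssim d$. Averaging over $l$ and using (2) proves (F3). ∎

## Proof of Theorems 1 and 2

**Step 1: Guesses.** Run Lemma A.2 on the first two batches. Fix a listed tuple with $\sum_jw_j\rho_j^2\le\lambda^a\eta$, where $a$ is an absolute constant. Put $\kappa=2\lambda^{a+2}\eta$. Call $j$ heavy if $w_j\ge\lambda^2\kappa$, and light otherwise.

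The algorithm enumerates the tuple, the heavy set, and multiples $\hat w_j$ of $\eta$. We follow the branch in which the tuple and heavy set are correct and $w_j\le\hat w_j\le w_j+\eta$.

For heavy $j$, we have $\rho_j\le\lambda^{-2}\le c_0$. Hence $p_j=q_j^{\theta_j^*}$ with $|\theta_j^*|\le\lambda\rho_j$. Under (A1) this follows from (C2), and under (A2) it follows from $\hat\sigma_{ji}\ge1/K$. So $\theta^*$ satisfies the convex constraints
$$\hat w_j|\theta_j|^2\le\kappa\qquad(j\text{ heavy}).\tag{12}$$
These constraints imply $|\theta_j|\le1/\lambda$, so Lemma A.3 applies throughout.

**Step 2: Clusters.** Split the heavy indices into connected components under adjacency, and fix one of them, $\mathcal C$. Let $R$ be the set of points where the largest heavy anchor density has its index in $\mathcal C$, with ties broken by index. By (C3),
$$q_j(R^c)\le k/n^2\quad(j\in\mathcal C),\qquad q_l(R)\le k/n^2\quad(l\text{ heavy},\ l\notin\mathcal C).\tag{13}$$

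Apply Lemma A.6 and Proposition A.5 with $V=\mathrm{span}\{\mathbb E_{q_l}z:l\in[k]\}$. Let $\tilde{\mathcal T}$ be $\mathcal T$ with $z$ in place of $h$. Let $P_n$ be the empirical measure of the third batch. Define
$$\hat T=\tilde{\mathcal T}(\mathbf 1_RP_n),\qquad Q_\theta=\sum_{j\in\mathcal C}\hat w_jq_j\big(1+\langle\theta_j,S_{q_j}\rangle\big).$$

Compute $\hat\theta$ minimizing $|\mathcal T(Q_\theta)-\hat T|$ subject to (12), to additive accuracy $\eta$. This is least squares over a product of balls, with coefficients obtained by simulation. It takes polynomial time.

**Step 3: The true parameter fits.** We show that
$$|\mathcal T(Q_{\theta^*})-\hat T|\lesssim\eta.\tag{14}$$

By (F3), $\mathbb E|\hat T-\mathbb E\hat T|^2\lesssim d/n$. So the sampling error is $\lesssim\eta$ with probability $1-1/\lambda$. The expectation is $\mathbb E\hat T=\sum_lw_l\tilde{\mathcal T}(\mathbf 1_Rp_l)$, and its terms are of three kinds.

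- *Components $j\in\mathcal C$.* Recall that $\|p_j/q_j\|_{L^2(q_j)}\le2$. By (F3), replacing $z$ with $h$ costs $\lesssim n^{-1/2}$. By Hölder's inequality, (8), (C1) and (13), removing $\mathbf 1_R$ then costs $\lesssim q_j(R^c)^{1/4}\lesssim n^{-1/2}$.
- *Other heavy components.* Here $p_l(R)\le2q_l(R)^{1/2}\lesssim1/n$. By Cauchy–Schwarz and (F3), the term is $\lesssim\sqrt{d\,p_l(R)}\lesssim\eta$.
- *Light components.* The projector $\Pi_V^\perp$ annihilates $\mathbb E_{q_l}z$. By (F4) and (2), the term is $\lesssim w_l(1+\rho_l^2)\lesssim\eta$.

Thus $|\hat T-\sum_{j\in\mathcal C}w_j\mathcal T(p_j)|\lesssim\eta$. Lemma A.3 and the last claim of Proposition A.5 give
$$\Big|\mathcal T(Q_{\theta^*})-\sum_{j\in\mathcal C}w_j\mathcal T(p_j)\Big|\lesssim\sum_{j\in\mathcal C}\big(\hat w_j|\theta_j^*|^2+|\hat w_j-w_j|\big)\lesssim\eta .$$
This proves (14).

**Step 4: Fitting the tests fits the density.** By (14) and the choice of $\hat\theta$, we have $|\mathcal T(Q_{\hat\theta}-Q_{\theta^*})|\lesssim\eta$. By (F2), inequality (7) applies to this difference. Hence $\|Q_{\hat\theta}-Q_{\theta^*}\|_1\lesssim\eta$.

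Both parameters satisfy (12). Applying Lemma A.3 to each gives
$$\Big\|\sum_{j\in\mathcal C}\hat w_jq_j^{\hat\theta_j}-\sum_{j\in\mathcal C}w_jp_j\Big\|_1\lesssim\eta .$$
Sum over the clusters. The light components have total weight $\lesssim\eta$, and normalizing the weights at most doubles the error. This branch therefore produces a mixture of the required form whose distance from $P$ is $\lesssim\eta$.

**Step 5: Selection.** There are $n^{O(s^2)}$ branches, and each takes polynomial time. Apply (C4) to their outputs, using the fourth batch and $\delta=1/n$. The error is at most tripled, plus a term that is $\lesssim n^{-1/2}$.

The total failure probability is $O(k/\lambda)=O(1/\log n)\le0.1$. Finally, $s=k$ under (A1) and $s=O(k(r+1)^2)$ under (A2), which gives the stated running times. ∎

## Proof of Proposition 3

The calculation is the usual one for spiked models [13, 14, 15], here with a light mixture component.

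**Step 1: The family.** Put $w=144\varepsilon^2$ and $b^2=8\log(8/w)$. For $u\in\{\pm d^{-1/2}\}^d$, let
$$P_u=(1-w)N(-wbu,I)+wN((1-w)bu,I).$$
The event $\{\langle u,x\rangle\ge(1-w)b\}$ has probability at least $w/2$ under $P_u$. Under $P_0$ it has probability at most $e^{-b^2/8}=w/8$. Hence $\mathrm{Hel}^2(P_u,P_0)\ge w/16=9\varepsilon^2$.

**Step 2: The low-degree norm.** The data matrix is $b\chi u^\top$ plus standard Gaussian noise, where $\chi$ has i.i.d. centered Bernoulli$(w)$ entries. Consider the projection of the likelihood ratio onto polynomials of degree at most $D$. By the formula for Gaussian additive models in [14], its squared norm is
$$\sum_{t=0}^D\frac{b^{2t}}{t!}\,\mathbb E\langle\chi,\chi'\rangle^t\,\mathbb E\langle u,u'\rangle^t ,$$
where primes denote independent copies.

Bernstein's inequality gives $\|\langle\chi,\chi'\rangle\|_t\le C(w\sqrt{nt}+t)$. Khintchine's inequality gives $\|\langle u,u'\rangle\|_t\le C\sqrt{t/d}$. Since $t!\ge(t/e)^t$, term $t$ is at most
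$$\Big(Cb^2\big(w\sqrt{n/d}+\sqrt{D/d}\big)\Big)^t .$$
Under the stated bounds on $n$ and the degree, with $c$ small enough, the terms with $t\ge1$ sum to at most $1/100$. Cauchy–Schwarz in $L^2(P_0^{\otimes n})$ completes the proof. ∎
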